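\documentclass[a4paper]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[square,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\N}{\ensuremath{\mathbb{N}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\cells}[5]{\fill[#1] (#2-0.5,#3-0.5) rectangle (#4+0.5,#5+0.5);}

\title{Motion planning with pull moves of any strength and no fixed obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Variants of Sokoban in which a robot pulls boxes are known to be
  $\PSPACE$-complete when the board may contain fixed obstacles. We prove
  $\PSPACE$-completeness when every box is movable. This holds for every bound
  on the number of boxes pulled at once, and also without a bound, under each of
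  three rules: pulls are optional, pulls are forced, or pulls are optional but
  continue as far as possible. The task can be to reach a goal cell or to store
  the boxes.
\end{abstract}

\section{Introduction}

In the pull variants of Sokoban a robot walks on a rectangular grid whose cells
are free or hold a box. A step takes him from his cell $p$ to a free neighbor
$p+d$. If the cells $p-d,\dots,p-jd$ hold boxes, he can pull this \emph{train}
of $j$ boxes along. The net effect of the pull is to \emph{fill} $p$ and to
\emph{free} $p-jd$. In the path version he has to reach a given free cell. In
the storage version we are given as many storage cells as there are boxes, and
he has to cover them all.

The variants differ in the pulls they allow. In Pull-$k$ the robot chooses any
$j\le k$, including $j=0$, and $k=*$ means that there is no bound. In Pull!-$k$
every step pulls as many boxes as possible, up to $k$. PullPull-$k$ is like
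Pull-$k$, except that a robot who starts to pull has to go on in the same
direction until he is blocked. The suffix ``-F'' permits fixed obstacles.
Without it every box is movable. Table~\ref{tab:status} lists the complexity of
these problems.

\begin{table}[t]
  \centering
  \caption{\small Complexity of box-pulling problems. Unless stated otherwise,
    $k$ is any positive integer or $*$.}
  \label{tab:status}
  \footnotesize
  \begin{tabular}{lll}
    \hline
    Game type & Complexity & Reference\\
    \hline
    \multicolumn{3}{c}{Path version}\\
    \hline
    Pull-$1$, Pull-$k$-F & $\NP$-hard & \citet{Ritt}\\
    PullPull-$k$-F, $k\ne *$ & $\NP$-hard & \citet{Ritt}\\
    Pull-$k$-F, Pull!-$k$-F & $\PSPACE$-complete & \citet{Ani}\\
    Pull-$k$, PullPull-$k$ & $\PSPACE$-complete &
      Theorems~\ref{thm:star} and~\ref{thm:optional}\\
    Pull!-$k$ & $\PSPACE$-complete & Theorem~\ref{thm:forced}\\
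    \hline
    \multicolumn{3}{c}{Storage version}\\
    \hline
    Pull with fixed obstacles & $\PSPACE$-complete & \citet{Pereira}\\
    Pull-$k$, PullPull-$k$, Pull!-$k$ & $\PSPACE$-complete &
      Theorem~\ref{thm:storage}\\
    \hline
  \end{tabular}
\end{table}

Sokoban itself is $\PSPACE$-complete~\citep{Culberson}. \citet{Ritt} proves the
$\NP$-hardness results in the table. He asks for the complexity of Pull-$k$ and
PullPull-$k$, and whether pull problems are $\PSPACE$-hard. With fixed obstacles,
\citet{Pereira} show $\PSPACE$-completeness of several variants, including
storage versions, and \citet{Ani} do so for the path versions with optional and
with forced pulls. \citet{Temprano} shows $\NP$-hardness when boxes can be
pulled only in certain directions.

For push moves, thick walls of boxes can take the place of fixed obstacles, and
Push-$1$ is $\PSPACE$-complete~\citep{MIT}. A pulling robot can take boxes out
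of a wall of any thickness. The complexity of pulling without fixed obstacles is
posed as an open problem in~\citep{Ani} and again in~\citep{MIT}.

In this paper we prove that the path and storage versions of Pull-$k$,
PullPull-$k$ and Pull!-$k$ are $\PSPACE$-complete for all $k\in\N\cup\{*\}$,
where $\N=\{1,2,\dots\}$. The main idea is to let the corridors form a tree. A
robot who pulls a box out of a wall then cuts himself off from the hole he has
made, apart from a bounded number of exceptions. The computation takes place by
exchanging edges of the tree.

Like \citet{Ani}, we start from the constraint logic of \citet{HD} and trap a
robot who violates a constraint. We encode constraint logic by disjoint paths in
a planar graph, as \citet{Ito} do for a rerouting problem. Holes that keep long
trains away from other gadgets are suggested by \citet{Ritt}. The next section
treats the exchange of tree edges. Section~\ref{sec:star} implements it in
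Pull-$*$, and Section~\ref{sec:variants} derives the other results.

\section{Hardness of flipping switches}
\label{sec:switch}

A \emph{switch graph} is a plane graph in which some vertices are
\emph{switches}. Each switch owns two of its edges, called its \emph{arms}. No
edge has two owners, and edges without an owner are \emph{links}. A
\emph{setting} opens one arm of each switch and closes the other. It is
\emph{valid} if the links and the open arms form a spanning tree. A \emph{flip}
changes one switch and leads from a valid setting to a valid setting. For a
valid setting we have:
\begin{enumerate}
\item[(F)] A switch $z$ with open arm $zu$ and closed arm $zw$ can be flipped
  iff the tree contains a path from $u$ to $w$ that avoids $z$.
\end{enumerate}

We reduce from constraint logic. Let $G$ be a simple plane cubic graph whose
vertices are of type OR or AND. An AND vertex has one heavy and two light edges.
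An orientation of $G$ is \emph{legal} if every OR vertex has an incoming edge,
and at every AND vertex the heavy edge or both light edges are incoming. A move
reverses one edge and keeps the orientation legal. Given $G$ and a legal
orientation $o_0$, it is $\PSPACE$-complete to decide whether a given legal
orientation $o_1$ can be reached, and also whether a given edge $e^*$ can
eventually be reversed~\citep[Theorems 9 and 12 of the arXiv version]{HD}.

We first build an acyclic digraph from \emph{units}, each with its own source
$s$ and sink $t$ (see Figure~\ref{fig:units}).
\begin{itemize}
\item A \emph{diamond} on two given vertices $a,b$ is a unit consisting of the
  directed paths $sat$ and $sbt$.
\item An AND vertex becomes a unit with the paths $sx_1t$ and $sx_2x_3t$. The
  \emph{port} $x_1$ belongs to the heavy edge, and the ports $x_2,x_3$ to the
  light edges.
\item An OR vertex becomes a unit with ports $x_1,x_2,x_3$ and the paths $sx_1t$,
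  $spx_2qx_3t$ and $py_2qy_3t$. We add an \emph{inner diamond} on $y_2,y_3$.
\item An edge with ports $x,x'$ gets two new vertices $m_1,m_2$ and three
  diamonds, on $x,m_1$, on $m_1,m_2$ and on $m_2,x'$.
\item If an edge $e^*$ is given, let $v^*$ be its head in $o_0$ and $x^*$ its
  port at $v^*$. We subdivide the arc of the unit of $v^*$ that enters $x^*$ by
  a vertex $y^*$, and add a \emph{test unit} with the paths $s^*t^*$ and
  $s^*y^*t^*$.
\end{itemize}
Every vertex other than a sink has exactly two outgoing arcs. We make it a
switch with these arcs as its arms.

\begin{figure}
  \centering
  \tikzset{every node/.style={circle,fill=blue!20,inner sep=0pt,
      minimum size=5.5mm,font=\footnotesize}}
  \begin{tikzpicture}[>=stealth,baseline=0pt]
    \node (s) at (0,0) {$s$};
    \node (x1) at (1.5,-1) {$x_1$};
    \node (x2) at (0.9,1) {$x_2$};
    \node (x3) at (2.1,1) {$x_3$};
    \node (t) at (3,0) {$t$};
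    \foreach \a/\b in {s/x1,x1/t,s/x2,x2/x3,x3/t} \draw[->] (\a) -- (\b);
  \end{tikzpicture}\qquad\qquad
  \begin{tikzpicture}[>=stealth,baseline=0pt]
    \node (s) at (0,0) {$s$};
    \node (p) at (0.8,1.2) {$p$};
    \node (x2) at (1.8,2.1) {$x_2$};
    \node (y2) at (1.8,0.5) {$y_2$};
    \node (q) at (2.8,1.4) {$q$};
    \node (x3) at (3.8,2.1) {$x_3$};
    \node (y3) at (3.8,0.5) {$y_3$};
    \node (t) at (4.8,1.2) {$t$};
    \node (tt) at (2.8,0.5) {};
    \node (ss) at (2.8,-0.4) {};
    \node (x1) at (3.6,-1.3) {$x_1$};
    \foreach \a/\b in {s/x1,x1/t,s/p,p/x2,p/y2,x2/q,y2/q,q/x3,q/y3,x3/t,y3/t,ss/y2,ss/y3,y2/tt,y3/tt}
      \draw[->] (\a) -- (\b);
    \draw[very thick] (s) -- (ss);
  \end{tikzpicture}\\[3mm]
  \begin{tikzpicture}[>=stealth]
    \node (a0) at (0,0) {$x$};
    \node (a1) at (2,0) {$m_1$};
    \node (a2) at (4,0) {$m_2$};
    \node (a3) at (6,0) {$x'$};
    \node (h) at (3,1.7) {$h$};
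    \node (hf) at (3,-1.7) {$h'$};
    \foreach \i/\j/\pos in {1/0/1,2/1/3,3/2/5} {
      \node (s\i) at (\pos,0.7) {};
      \node (t\i) at (\pos,-0.7) {};
      \draw[->] (s\i) -- (a\j); \draw[->] (s\i) -- (a\i);
      \draw[->] (a\j) -- (t\i); \draw[->] (a\i) -- (t\i);
      \draw[very thick] (h) -- (s\i);
    }
    \draw[very thick] (t2) -- (hf);
  \end{tikzpicture}
  \caption{\small Top: an AND unit, and an OR unit with its inner diamond.
    Bottom: an edge $e_f$, with the hub $h'$ of $f$ and the hub $h$ of its
    parent. Arrows are arms and thick edges are links.}
  \label{fig:units}
\end{figure}

It remains to add the links. Put a new vertex, a \emph{hub}, into every face of
$G$, and choose a rooted spanning tree of the dual of $G$. Let $r$ be the hub of
the root face. For any other face $f$ let $e_f$ be the edge of $G$ across which
the dual tree joins $f$ to its parent. We draw the three sources of each edge on
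the same side, which for $e_f$ is the side of the parent. The source of an inner
diamond is linked to the source of its OR unit. Every other source borders on a
face of $G$ and is linked to the hub of that face. Finally, the hub of each
non-root face $f$ is linked to the sink of the middle diamond of $e_f$. The
result is a plane switch graph $H$.

In any setting, the open arms lead from the source of a unit to some sink. We
call this path the \emph{route} of the unit. A setting is \emph{proper} if every
route ends in the sink of its own unit. The routes are then vertex-disjoint.

\begin{lemma}
  \label{lem:proper}
  Proper settings are valid, and a flip of a proper setting gives a proper
  setting.
\end{lemma}
\begin{proof}
  Since the digraph is acyclic, the open arms partition it into trees, one for
  each sink. In a proper setting each tree contains the source and the sink of
  one unit. Contract these trees. The links then attach each unit to a hub or to
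  an OR unit, and each hub other than $r$ to a unit attached to the parent hub.
  They form a tree, so the setting is valid.

  A change of one switch changes at most one route. Suppose that the route of a
  unit $A$ now ends in a wrong sink. If $A$ is the middle diamond of an edge,
  this is the sink of a neighboring diamond. The two sources lie in one tree and
  are linked to the same hub, which gives a cycle. Otherwise the sink of $A$ has
  no link. Its tree contains no source, so it is disconnected from the hubs. In
  neither case is the new setting valid.
\end{proof}

In a proper setting, a vertex of $G$ \emph{claims} an incident edge if its route
contains the port of that edge. An orientation is \emph{compatible} with the
setting if every claimed edge points to the vertex that claims it.

\begin{lemma}
  \label{lem:claims}
  Let $\sigma'$ be reachable by flips from a proper setting $\sigma$. Both
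  settings have compatible orientations, all of these are legal, and any two of
  them are connected by moves.
\end{lemma}
\begin{proof}
  Consider a proper setting. The routes of the three diamonds of an edge use at
  least three of $x,m_1,m_2,x'$. Hence no edge is claimed twice, and a compatible
  orientation exists. The route of a vertex stays in its unit, because all arcs
  that leave the unit end in other sinks. So an AND vertex claims its heavy edge
  or both light edges. The route of an OR vertex cannot use both $y_2$ and $y_3$,
  since the inner diamond needs one of them, and so it contains a port. Thus all
  compatible orientations are legal. They are connected by reversals of unclaimed
  edges.

  A flip changes the claims of at most one vertex, and neither its old nor its
  new claims conflict with those of the other vertices. Some orientation is
  therefore compatible with the settings both before and after the flip.
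\end{proof}

Call a proper setting \emph{standard} for a legal orientation $o$ if the route of
every diamond has two arcs, the diamonds of each edge avoid the port at its head,
and the arms $s^*t^*$ and $y^*x^*$, if present, are open. The diamonds then
occupy the ports at the tails, so $o$ is compatible with the setting. A standard
setting is easily computed by routing each vertex through ports of incoming
edges.

\begin{lemma}
  \label{lem:standard}
  If $o'$ is reachable from a legal orientation $o$, then every standard setting
  for $o'$ is reachable from every standard setting for $o$, without flipping
  $s^*$ or $y^*$.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:proper}, a switch on no route can always be flipped. We can
  also replace a subpath of a route by a directed path with the same ends whose
  inner vertices lie on no route. To do so we set these inner vertices and then
  flip the first vertex.

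  Let $o'=o$. The two routes of an AND unit differ by one replacement. An OR unit
  has four routes $R_1,R_2,R_3,R_{23}$, named after the ports they use. In $R_1$
  and $R_{23}$ the inner diamond is free to change sides. With the diamond on the
  appropriate side, each of $R_1,R_{23}$ differs from each of $R_2,R_3$ by one
  replacement. So for any set of available ports we can pass between all routes
  that use only these ports. Adjusting the switches on no route finishes this
  case.

  Now let $o'$ arise from $o$ by reversing an edge $e$ with head $v$. As $o'$ is
  legal, there is a standard setting for $o$ in which $v$ does not claim $e$.
  Reroute the three diamonds of $e$ one after the other, starting at $v$. This
  gives a standard setting for $o'$. The general case follows by induction.
\end{proof}

The robot will have to travel from one flip to the next. Consider flips at
switches $z_1,\dots,z_m$, where the $i$th flip closes the arm $z_iu_i$, and put
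$u_0=r$. The $i$th \emph{walk} of this sequence is the path from $u_{i-1}$ to
$z_i$ in the tree just before the $i$th flip.

\begin{theorem}
  \label{thm:switch}
  Let $\sigma_0$ be a standard setting for $o_0$.
  \begin{enumerate}
  \item[(a)] A standard setting $\sigma_1$ for $o_1$ is reachable from $\sigma_0$
    iff $o_1$ is reachable from $o_0$.
  \item[(b)] Some sequence of flips from $\sigma_0$ flips $s^*$ iff $e^*$ can be
    reversed. In that case there is a sequence which flips $s^*$ only at its end
    and whose walks do not use the arm $s^*t^*$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Part (a) follows from Lemmas~\ref{lem:claims} and~\ref{lem:standard}. After the
  first flip of $s^*$ the route of the test unit contains $y^*$, so $v^*$ does not
  claim $e^*$. In some compatible orientation $e^*$ points away from $v^*$, and
  by Lemma~\ref{lem:claims} this orientation is reachable.

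  Conversely, go by Lemma~\ref{lem:standard} to a standard setting for an
  orientation in which $e^*$ is reversed. There $y^*$ is on no route, and we can
  flip $y^*$ and then $s^*$. Until $y^*$ is flipped, $t^*$ is a leaf at which no
  walk starts or ends. The last walk goes from $x^*$ to $s^*$. By (F), the tree
  before the flip of $y^*$ has a path from $x^*$ to the leaf $t^*$ that avoids
  $y^*$. The last walk is this path without its final edge $s^*t^*$.
\end{proof}

\section{Hardness of Pull-$*$}
\label{sec:star}

In this section we turn $H$ and $\sigma_0$ into a board. We show that the robot
can carry out flips on it, and then that no other pulls help him.

Splitting a vertex into two vertices joined by a link, while the arms it owns
stay together, does not affect Theorem~\ref{thm:switch}. We may therefore assume
that all degrees are at most four, and that each switch has at most one further
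edge in each of the two angles between its arms. The switch $s^*$ has one further
edge, which is a link.

Compute an orthogonal grid drawing of polynomial size that preserves the
embedding~\citep{Tamassia}. After refining the grid by a constant factor, we can
reroute the edges near each vertex so that they leave it in any directions that
agree with their cyclic order. We let the arms of every switch other than $s^*$
leave to the left and to the right. At $s^*$ the link leaves downwards, the open
arm to the left, and the closed arm upwards; for this we mirror the drawing if
necessary. We also give every edge a bend, so that no straight segment contains
two vertices. Finally we scale the drawing by $100$ and regard it as a set of
cells.

Each switch is now redrawn as in Figure~\ref{fig:gadgets}. Coordinates are
relative to the original position of the switch.

In the \emph{switch gadget}, used for all switches except $s^*$, the switch moves
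to the \emph{center} $(0,-5)$. Its vertical edges are lengthened or shortened
accordingly. Its arms run horizontally to $(\pm5,-5)$, go up to $(\pm5,0)$, and
continue from there as before. The $11$ cells from $(-5,-5)$ to $(5,-5)$ are the
\emph{bar}. A box called the \emph{key} lies on the closed arm, at $(-4,-5)$ or
$(4,-5)$.

In the \emph{goal gadget}, used for $s^*$, the center is again $(0,-5)$, and the
bar reaches from $(-2,-5)$ to $(2,-5)$. The cells from $(0,-4)$ to $(0,0)$ stay in
the drawing as a dead end. The open arm goes up from $(-2,-5)$ to $(-2,0)$ and
continues to the left. The closed arm goes up from $(2,-5)$, in column $2$ instead
of column $0$, to the row of its original first bend. The key lies on $(1,-5)$.
The goal is $(-1,1)$, and the box on $(-1,0)$ is the \emph{guard}. These last two
cells are not part of the drawing.

\begin{figure}
  \centering
  \begin{tikzpicture}[scale=0.36,font=\scriptsize]
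    \cells{blue!50}{-8}{-8}{8}{3}
    \cells{blue!18}{-8}{-5}{8}{-5}
    \cells{blue!18}{-5}{-8}{-5}{3}
    \cells{blue!18}{5}{-8}{5}{3}
    \cells{blue!18}{-4}{0}{-3}{0}
    \cells{blue!18}{3}{0}{4}{0}
    \cells{white}{-2}{0}{-2}{0}
    \cells{white}{2}{0}{2}{0}
    \cells{white}{-8}{0}{-5}{0}
    \cells{white}{5}{0}{8}{0}
    \cells{white}{-5}{-5}{-5}{0}
    \cells{white}{5}{-5}{5}{0}
    \cells{white}{-5}{-5}{5}{-5}
    \cells{white}{0}{-8}{0}{3}
    \cells{yellow}{4}{-5}{4}{-5}
    \draw[gray,shift={(0.5,0.5)}] (-9,-9) grid (8,3);
    \node at (0,-5) {$c$};
    \node at (4,-5) {$\kappa$};
  \end{tikzpicture}\qquad
  \begin{tikzpicture}[scale=0.36,font=\scriptsize]
    \cells{blue!50}{-7}{-8}{7}{3}
    \cells{blue!18}{-7}{-5}{7}{-5}
    \cells{blue!18}{-2}{-8}{-2}{3}
    \cells{blue!18}{0}{1}{0}{3}
    \cells{blue!18}{2}{-8}{2}{-6}
    \cells{white}{-7}{0}{-2}{0}
    \cells{white}{-2}{-5}{-2}{0}
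    \cells{white}{-2}{-5}{2}{-5}
    \cells{white}{0}{-8}{0}{0}
    \cells{white}{2}{-5}{2}{3}
    \cells{white}{4}{0}{4}{0}
    \cells{white}{-1}{1}{-1}{1}
    \cells{yellow}{1}{-5}{1}{-5}
    \cells{yellow}{-1}{0}{-1}{0}
    \draw[gray,shift={(0.5,0.5)}] (-8,-9) grid (7,3);
    \node at (0,-5) {$c$};
    \node at (1,-5) {$\kappa$};
    \node at (-1,0) {$g$};
    \node at (-1,1) {$\star$};
  \end{tikzpicture}
  \caption{\small The switch gadget (left) and the goal gadget (right) on the
    plain board, with center $c$, key $\kappa$, guard $g$ and goal $\star$. White
    cells are free. Light blue boxes lie on spurs. All boxes are movable.}
  \label{fig:gadgets}
\end{figure}

Extend every maximal straight segment of the drawing at both ends by a
\emph{spur}. The end cell of the segment is the \emph{base} of the spur and is not
part of it. A spur has $20$ cells if the segment contains a cell of a bar, and $3$
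cells otherwise. A segment together with its spurs is a \emph{line}. There is one
exception: the horizontal line $\lambda^*$ that ends next to the guard gets no
spur at that end. The horizontal line through a bar is a \emph{bar line}, and the
union of all lines is the \emph{track}.

Every spur stays within $25$ cells, in each coordinate, of a point of the scaled
grid. The following properties can thus be read off the two gadgets. Adjacent
track cells are consecutive on a line. As a graph, the track is a subdivision of
$H$ with pendant paths, formed by the spurs and the dead end. Each line meets at
most one bar, and vertical lines meet a bar line only in the center and the two
ends of the bar.

The \emph{plain board} is a rectangle containing the track. It has a box on every
cell except
\begin{itemize}
\item the cells of the drawing that hold no key,
\item the last cell of every spur,
\item the goal and the cell $(4,0)$ of the goal gadget.
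\end{itemize}
On the \emph{notched board}, which we need in Section~\ref{sec:variants}, the first
cell of every spur is free too, except for the two neighbors $(-2,1)$ and $(0,1)$
of the goal. The robot starts at $r$. Both boards can be computed in polynomial
time.

\begin{lemma}
  \label{lem:solution}
  If $e^*$ can be reversed, the robot can reach the goal.
\end{lemma}
\begin{proof}
  He follows the sequence of Theorem~\ref{thm:switch}(b). Links and open arms are
  free of boxes, so he can make the walks. To flip a switch gadget he goes from
  the center to the cell next to the key, and pulls the key back along the bar
  until he stands on its opposite end. The gadget now represents the flipped
  switch, and he follows the rest of the newly closed arm to its end $u_i$.

  The last walk brings him to the center of the goal gadget. He pulls the key two
  cells to the left and goes up to $(-2,0)$. He pulls the guard to the left until
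  he stands on the next bend, and goes on to $t^*$. By (F) he can walk from there
  to the other arm of $s^*$, which is now free. He follows it to the center, goes
  up to $(0,0)$, and steps to $(-1,0)$ and onto the goal.
\end{proof}

For the converse, assume from here through Lemma~\ref{lem:confined} that no
sequence of flips from $\sigma_0$ flips $s^*$. The arguments apply to both boards.
They also apply when $H$ has no test unit, in which case everything about the goal
gadget is omitted. Coordinates now refer to the goal gadget.

A cell is \emph{forbidden} if it is off the track, is the last cell of a spur, or
is one of $(-2,1)$ and $(0,1)$. We consider a play of Pull-$*$ up to its first
step onto a forbidden cell, if there is one. We may assume that this last step
pulls nothing. All pulls are then made along lines. A cell is filled only when the
robot leaves it, so $(4,0)$ and the last cells of the spurs stay free. Hence every
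train lies within the line along which it is pulled, except that a train pulled to
the left along $\lambda^*$ can extend to the cells $(-1,0),\dots,(3,0)$. We call
such a pull \emph{exceptional}. The first exceptional pull is the first move of
the guard.

The robot is \emph{locked} if he is in a spur and there is a box on its base or
between him and the base. This box can only follow him, so he never leaves the
spur again.

To each key we assign an edge of the track, its \emph{cut}. Initially this is the
edge from its cell towards the center. Later it is the edge the key has crossed
last. Let $T$ be the track without the cuts, and let $K$ be the component of $T$
that contains the robot. Boxes other than keys play no role in these definitions.
Initially $T$ is a tree, since $\sigma_0$ is valid. We root $K$ at the cell of the
robot. The \emph{shadow} of a cell $z$ that holds a box consists of the track cells
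not joined to the robot in $T-z$. These are $z$, its descendants, and the cells
outside $K$.

\begin{lemma}
  \label{lem:tree}
  As long as the robot is on the track, he moves along edges of $T$, and the
  following hold.
  \begin{enumerate}
  \item[(a)] Keys move only along their bar lines.
  \item[(b)] $K$ is a tree and never gains a cell.
  \item[(c)] If a box stays on a track cell $z$ during a step, then the shadow of
    $z$ loses no cell, and $z$ keeps its parent if it is still in $K$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We use induction on the steps. The robot cannot cross a cut, as there is a key
  on one of its ends. His own movement only shifts the root of $K$ to a neighbor,
  which respects (b) and (c). It remains to consider a step that pulls a key from
  a cell $q$ in direction $d$.

  So far all cuts are horizontal. If the pull were vertical, $q$ would lie in $K$
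  and have a vertical neighbor as its parent. But no key starts on a vertical
  line, and when the key arrived on $q$, this cell was joined to the robot along
  the bar line. By (c) its parent is still a horizontal neighbor. This proves (a).

  The bar line has only one key, and its cut becomes $\{q,q+d\}$. If this was the
  cut already, $T$ does not change. Otherwise the cut was $\{q-d,q\}$, and we speak
  of a \emph{pivot} at $q$. Before the cut is changed, the ancestors of $q$ are the
  cells of the line from $q+d$ to the robot. Neither they nor $q$ hold a box that
  stays in this step. Deleting $\{q,q+d\}$ detaches the subtree of $q$. If $q-d$
  lies in the rest of $K$, then restoring $\{q-d,q\}$ attaches the subtree again,
  and only the parent of $q$ changes. Otherwise the subtree leaves $K$. In both
  cases (b) and (c) hold.
\end{proof}

\begin{lemma}
  \label{lem:setting}
  As long as the robot is on the track, there is a setting $\sigma$ reachable from
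  $\sigma_0$ with the following property. For every switch whose center is in $K$,
  the cut lies on the half of the bar that belongs to the arm closed in $\sigma$.
\end{lemma}
\begin{proof}
  The property implies that an edge of $H$ lying entirely in $K$ is a link or is
  open in $\sigma$. Initially it holds with $\sigma=\sigma_0$. Since $K$ gains no
  cell, we only have to consider a pivot, say at $q$, after which the center of
  the switch concerned is still in $K$. The cell $q$ is not an end of the bar,
  for then the new cut would confine $K$ to a spur. If $q$ is not the center, the
  cut stays on its half. If $q$ is the center, it remains in $K$ only because $K$
  has a path from $q+d$ to $q-d$ that avoids $q$. This path follows the two arms
  and joins their far ends by links and open arms. By (F) we can flip the switch
  in $\sigma$, which restores the property.
\end{proof}

The next lemma describes the only ways in which the robot can get past a box that
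he has pulled out of a wall.

\begin{lemma}
  \label{lem:shadow}
  Let $\lambda$ be a line that is not a bar line. Suppose that a pull along
  $\lambda$ in direction $d$ moves a box $\beta$ onto a cell $z$ of $\lambda$, and
  let $c$ be in the shadow of $z$ after this pull. If the robot visits $c$ later,
  then in the meantime $\beta$ has been pulled off $\lambda$, having moved until
  then only in direction $d$. It was pulled off either by an exceptional pull, or
  from a cell of a bar with a key ahead of it in the train.
\end{lemma}
\begin{proof}
  The box $\beta$ is not a key. Since $\lambda$ has no cut, the parent of $z$ is
  $z+d$. By Lemma~\ref{lem:tree}(c), $c$ stays in the shadow of $z$ while $\beta$
  rests, so $\beta$ has to move again before $c$ is visited.

  Suppose that it is pulled along a line through $z$ with no key ahead of it. Then
  there is no cut between $z$ and the robot, so $z$ is in $K$ and $\beta$ moves to
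  the parent of $z$, which is still $z+d$. This is a pull along $\lambda$ and does
  not change $T$. The shadow of $z+d$ now contains $c$, and we repeat the argument
  with $z+d$. The only other ways to move $\beta$ are the two in the statement.
\end{proof}

\begin{lemma}
  \label{lem:guard}
  Once the guard has moved, the robot never visits any of the three vertical lines
  through the bar of the goal gadget.
\end{lemma}
\begin{proof}
  The first move of the guard puts it on $z=(-2,0)$, whose parent is $(-3,0)$. The
  line $\lambda^*$ meets no bar, and an exceptional pull takes no box off it. By
  Lemma~\ref{lem:shadow} it suffices to show that the three lines are now in the
  shadow of $z$. This is clear for column $-2$.

  Let $\sigma$ be the setting of Lemma~\ref{lem:setting}. By our assumption,
  $s^*t^*$ is open in $\sigma$. If the line in column $0$ meets $K$, it lies in
  $K$, and the left half of the bar joins it to column $-2$. So this line is in the
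  shadow in any case. If the line in column $2$ were not in the shadow, $K$ would
  have a path from $(2,0)$ to $(-3,0)$ that avoids the shadow, and hence the center.
  It would join the far ends of the two arms of $s^*$ by links and open arms. By
  (F) we could flip $s^*$, contrary to our assumption.
\end{proof}

An exceptional pull can take a box off another line only at $(0,0)$ or $(2,0)$. The
last two lemmas therefore give:

\begin{corollary}
  \label{cor:return}
  Suppose that a pull in direction $d$ along a line $\lambda$, not a bar line, moves
  a box onto $z\in\lambda$, and that the robot later visits a cell
  $z-id\in\lambda$ with $i\ge0$. Then in the meantime this box has gone on in
  direction $d$ to a cell of a bar, possibly $z$ itself, and has been pulled from
  there with a key ahead of it.
\end{corollary}

The robot can indeed clear a corridor by pulling a box away behind a key. We show
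that the bars have too little room for this to be of use.

\begin{lemma}
  \label{lem:confined}
  The robot never visits a forbidden cell.
\end{lemma}
\begin{proof}
  Suppose that $c$ is the first forbidden cell he visits.

  \emph{Case 1: $c$ is off the track.} The only cells off the track that can be
  free are the goal, the cell $(4,0)$ and, after the guard has moved, the cells
  $(-1,0)$, $(1,0)$ and $(3,0)$. All neighbors of the first two are forbidden. The
  track neighbors of the other three lie on the lines excluded by
  Lemma~\ref{lem:guard}.

  \emph{Case 2: $c=(x,1)$ with $x\in\{-2,0\}$.} The robot has not been in this spur
  before, so the box that started on $c$ has been pulled down. By
  Corollary~\ref{cor:return} it has reached $(x,-5)$ and has been pulled from there
  with the key ahead of it. If $x=-2$, the robot was locked in the spur below
  $(-2,-5)$ when the box arrived. Let $x=0$. The robot visits $c$ later, so the
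  center was still in $K$. By Lemma~\ref{lem:setting} the key was to the right of
  the box. The pull thus moved the key onto $(2,-5)$ or beyond, and locked the robot
  in the right spur of the bar line. In neither case can he reach $c$.

  \emph{Case 3: $c$ is the last cell of a spur $S$.} Let $\lambda$ be the line of
  $S$, let $b$ be its base, and let $d$ be the direction from $S$ to $b$. Let $\tau$
  be the last time at which the robot stands on $b$. He is not locked at any time up
  to $\tau$. A box lying in $S$ at time $\tau$ would remain between him and $c$. So
  all boxes that started in $S$ have been pulled onto $b$, in direction $d$, before
  $\tau$. There is at least one such box, and by Corollary~\ref{cor:return} the line
  $\lambda$ meets a bar $I$. Hence $S$ has $20$ cells and started with at least $18$
  boxes. We follow the number $n$ of boxes on $I$ up to time $\tau$. Initially $n=1$,
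  and a pull changes $n$ by at most one.

  A pull decreases $n$ if it frees a cell of $I$ and fills a cell outside $I$. Along
  the bar line this would lock the robot. Along a vertical line it frees the center
  or an end of $I$, and the first box of the train ends up beyond the only bar of
  that line. By Corollary~\ref{cor:return} the freed cell is never visited again, so
  it stays free. Thus $n$ decreases at most three times.

  Each box from $S$ is pulled onto $I$ from outside, along $\lambda$ in direction
  $d$, before $\tau$. If $\lambda$ is the bar line, this holds because $b\in I$.
  Otherwise it follows from Corollary~\ref{cor:return}. Different boxes need
  different pulls, and each of these pulls frees a cell outside $I$. Suppose that
  one of them fills a cell beyond $I$. On the bar line this locks the robot. On a
  vertical line, Corollary~\ref{cor:return}, applied to the first box of the train,
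  shows that he never returns to $b$. So each of these pulls fills a cell of $I$ and
  increases $n$.

  At time $\tau$ we obtain $n\ge 1+18-3=16$, but $I$ has at most $11$ cells.
\end{proof}

The goal is forbidden. By Theorem~\ref{thm:switch}(b) and
Lemmas~\ref{lem:solution} and~\ref{lem:confined}, the robot can reach it, on either
board, iff $e^*$ can be reversed. All problems in this paper belong to $\PSPACE$:
a solution can be guessed step by step in polynomial space, and
$\mathsf{NPSPACE}=\PSPACE$~\citep{Savitch}. We have proved:

\begin{theorem}
  \label{thm:star}
  The path version of Pull-$*$ is $\PSPACE$-complete.
\end{theorem}

\section{Hardness of variants}
\label{sec:variants}

Every play of Pull-$k$, PullPull-$k$ or Pull!-$k$ is a play of Pull-$*$. Unsolvable
boards therefore stay unsolvable. For the path versions we only need to check that
the solution of Lemma~\ref{lem:solution} obeys the stricter rules.

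\begin{theorem}
  \label{thm:optional}
  The path versions of Pull-$k$ and PullPull-$k$ are $\PSPACE$-complete for every
  $k\in\N\cup\{*\}$.
\end{theorem}
\begin{proof}
  Use the plain board. The solution pulls one box at a time. Each run of pulls ends
  with the robot on the base of a spur, where the first box of that spur blocks him.
\end{proof}

When pulls are forced, the robot needs a free cell behind him whenever he turns.
This is the purpose of the notches.

\begin{theorem}
  \label{thm:forced}
  The path version of Pull!-$k$ is $\PSPACE$-complete for every
  $k\in\N\cup\{*\}$.
\end{theorem}
\begin{proof}
  Use the notched board. In a step along the drawing, the cell behind the robot is a
  cell of the drawing, the first cell of a spur, or the initial cell of the guard.
  The solution never moves down from $(-2,0)$ or $(0,0)$ in the goal gadget. So the
  cell behind him is free unless it holds a key or the guard, and this happens
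  exactly in the steps in which the solution pulls that box. In these steps the next
  cell behind the box is free, so no second box is pulled. Only the last two steps,
  from $(0,0)$ to the goal, leave the drawing. They pull further boxes, which follow
  the robot and do not obstruct him.
\end{proof}

We turn to the storage versions, which need no goal gadget.

\begin{theorem}
  \label{thm:storage}
  The storage versions of Pull-$k$, PullPull-$k$ and Pull!-$k$ are
  $\PSPACE$-complete for every $k\in\N\cup\{*\}$.
\end{theorem}
\begin{proof}
  Take $H$ without a test unit, and the settings $\sigma_0$ and $\sigma_1$ of
  Theorem~\ref{thm:switch}(a). Build the board for $\sigma_0$, notched for Pull!-$k$
  and plain otherwise. The storage cells are the cells that hold boxes when the keys
  are placed according to $\sigma_1$ instead. If $\sigma_1$ is reachable, the robot
  carries out the flips as above. He moves only keys, and so solves the instance.

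  Conversely, suppose that he has solved it. By Lemma~\ref{lem:confined} he stands on
  a cell of the drawing or on the first cell of a spur. Since $\sigma_1$ is valid, he
  could go on in Pull-$*$ and walk to every center. By Lemma~\ref{lem:tree}(b) all
  centers are in $K$. Let $\sigma$ be the reachable setting of
  Lemma~\ref{lem:setting}. Each key lies on the half of its bar that is closed in
  $\sigma$. The bar holds only one box, which is off the center on the half closed in
  $\sigma_1$. Hence $\sigma=\sigma_1$.
\end{proof}

\citet{Ritt} also asks about boxes with handles, which can be pulled only towards a
side that has a handle. \citet{Temprano} shows $\NP$-hardness of the path version
with left and right handles, and asks about the storage version. Our solutions on the
plain board pull only horizontally, which gives:

\begin{theorem}
  For every $k\in\N\cup\{*\}$, the path and storage versions of Pull-$k$ and
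  PullPull-$k$ remain $\PSPACE$-complete if every box has exactly a left and a right
  handle.
\end{theorem}

\section{Open questions}

We have not settled the variant in which pulls are forced and must also continue as
far as possible. Forced pulls need a notch at each end of a bar, while a pull that
continues into the notch locks the robot. It seems that this variant needs a
different switch.

The proof also does not extend to a robot who can both push and pull. He could push a
key through the center of a switch that cannot be flipped, and so create a cycle in
his own component. Is this game $\PSPACE$-complete when all boxes are movable?

\end{document}
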